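# Can a convex or submodular prior have random edges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inversion for piecewise regular images calls for priors whose samples keep their edges as the discretization is refined. Lassas and Siltanen showed that the one-dimensional total variation prior does not. We prove that convexity alone is an obstruction. In any dimension $d$, for any meshes and parameters, suppose that priors given by convex regularizers converge as random distributions. Then almost all samples of the limit have the same edge set, up to sets of zero $(d-1)$-dimensional measure. This set is negligible if the limit is translation invariant. Submodularity, the property behind graph cuts, is a second obstruction when $d\ge2$. For limits in $L^1_{\rm loc}$, the direction of a jump is determined by its position and by any gray level that it crosses. Such a limit has a negligible jump set if it is invariant under translations and quarter turns. On a periodic grid of side $n$, the expected total variation of a submodular prior with these symmetries and with nonvanishing contrast grows at least like $n^{0.08}$.

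## 1. Introduction

Suppose that an image $u$ on an open set $\Omega\subset\mathbb R^d$ is observed through finitely many numbers

$$m=Au+\varepsilon, \tag{1.1}$$

where $A$ is linear and $\varepsilon$ is nondegenerate Gaussian noise. It is known in advance that $u$ has edges, but not where they are. A prior distribution should express both facts.

In computations one picks a finite-dimensional space $Y_n$ and an energy $\Phi_n$, which includes the regularization parameter. The prior and posterior densities are

$$\pi_n(u)\propto e^{-\Phi_n(u)},\qquad \pi_n(u\,|\,m)\propto \pi_n(u)\,\pi_\varepsilon(m-Au). \tag{1.2}$$

The mode and the mean of the posterior are the maximum a posteriori (MAP) and conditional mean (CM) estimates. For (1.2) to describe knowledge about $u$ rather than about the mesh, the priors should converge as $n\to\infty$.

The classical edge-preserving energy is total variation (TV) [23]. Lassas and Siltanen [20] proved that on uniform meshes of an interval, the scaling that gives TV priors a nontrivial limit produces a Brownian bridge. They asked for priors that are both discretization invariant and edge-preserving.

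One line of answers keeps the energy convex. It includes Besov priors [19], TV–Gaussian priors [25] and general log-concave priors [15]. These need not have Gaussian limits, so the argument of [20] does not apply to them. Another line gives up convexity, as with Cauchy differences [21], Lévy processes [14] and level sets [10]. Gaussian limits are known for classes of lattice gradient models [22, 8], and samples of several standard priors have been observed to look Gaussian [1]. To our knowledge, it has not been decided whether some other convex energy, or some other discretization, can produce edges at unknown places.

We decide this question. We also treat the other main class of energies that can be minimized efficiently, the submodular ones [18]. This class allows quantized gray levels and arbitrary nonconvex single-pixel terms. Anisotropic TV belongs to both classes. Call a set *negligible* if its Hausdorff measure $\mathcal H^{d-1}$ is zero. Our results are as follows.

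(i) *A convex prior has a deterministic edge set* (Theorem 4.1). For every limit of priors with convex energies there is one set $S$ that equals the edge set of almost every sample, up to a negligible set. The same $S$ serves for the posterior, whatever the data. If the limit is translation invariant, $S$ is negligible. No locality, moment bound or sample regularity is assumed, and the limit may be a random distribution.

(ii) *A submodular prior has deterministic jump directions* (Theorem 5.1). This concerns limits in $L^1_{\rm loc}$ with $d\ge2$, and the direction may depend on position and gray level. If the limit is invariant under translations and quarter turns, its jump set is negligible. The last conclusion also holds for ferromagnetic Potts priors with a fixed set of gray levels and arbitrary neighborhoods (Corollary 5.3).

(iii) *The second obstruction is quantitative* (Theorem 5.2). On a periodic grid of side $n$ in dimension $d\ge2$, a submodular prior with these symmetries has expected TV at least $n^{0.08}/3$ times its contrast, as defined in (5.2).

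So the title question has a negative answer for convex priors. For submodular priors in $d\ge2$ it has a negative answer as soon as no position and no coordinate axis is preferred.

The closest predecessor of (i) is the theorem of Itô and Nisio [16] that the oscillation of a mean-square continuous Gaussian process is deterministic. For a translation-invariant log-concave prior with finite expected TV, the absence of jumps also follows quickly from equivalence of moments [6] and Kolmogorov's criterion. Neither argument reaches the general case. Statement (iii) is in the spirit of the roughness bounds of Aizenman and Burchard [3], but needs no crossing or decorrelation hypothesis. Fractal interfaces have recently been found for a particular imaging prior in [11].

Our proofs never identify the limit. The average of two images with displaced edges contains two half steps, and the maximum of two images with crossing edges contains a corner. We show that no image has room for as many half steps or corners as randomness of the edges would force.

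Section 2 contains the definitions, and section 3 shows that both classes are closed under limits. Sections 4 and 5 treat convex and submodular priors. Section 6 gives examples and discusses the scope of the results. We write a.e. and a.s. for *almost every* and *almost surely*, and $|F|$ for Lebesgue measure.

## 2. Edges and the two classes of priors

A prior is a Borel probability measure on $L^1_{\rm loc}(\Omega)$ or on the space $\mathcal D'(\Omega)$ of distributions with the weak-$*$ topology. These are Lusin spaces [24]. Hence priors are inner regular with respect to compact sets, projections of Borel sets are universally measurable, and injective projections of Borel sets are Borel. A prior on $\Omega=\mathbb R^d$ is *homogeneous* if it is translation invariant. Priors on a torus are included by periodic extension.

Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi\ge0$ and $\int\psi=1$. The local average of $u$ at the point $y$ and scale $s$ is

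$$u(y;s)=\langle u,\,s^{-d}\psi((\cdot-y)/s)\rangle .$$

For a unit vector $\nu$ put $P_\nu=\{y:y\cdot\nu>0\}$. A *step* with normal $\nu$ is a function $a+(b-a)1_{P_\nu}$ with $a<b$.

**Definition 2.1 (Edge points and jump points)** *A distribution $u$ has blow-up $G\in L^\infty(\mathbb R^d)$ at $x$ if*

$$u(x+\rho y;\rho s)\to G(y;s)\qquad\text{as }\rho\to0,$$

*uniformly for $(y,s)$ in compact subsets of $\mathbb R^d\times(0,\infty)$. The edge set $E_u$ consists of the points where the blow-up exists and is a step.*

*For $u\in L^1_{\rm loc}$, the jump set $J_u$ consists of the points $x$ where $u(x+\rho\,\cdot)$ converges in $L^1_{\rm loc}$ to a step. The parameters $a,b,\nu$ of that step are denoted by $u^-(x),u^+(x),\nu_u(x)$.*

The set $J_u$ is the usual jump set, and $J_u\subset E_u$. For functions of bounded variation the difference is negligible [4, Theorem 3.78]. A blow-up is unique and depends linearly on $u$. Convergence to a given step can be tested on rational $\rho,y,s$. By uniqueness, the relations $x\in E_u$ and $x\in J_u$, and the parameters of the step, are therefore Borel in $(u,x)$. The same holds for the property of having a constant blow-up.

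**Definition 2.2 (Convex prior [6])** *A prior $\mu$ on $\mathcal D'(\Omega)$ is convex if, for all nonempty compact sets $K,L$ and $0<\theta<1$,*

$$\mu(\theta K+(1-\theta)L)\ge\min\{\mu(K),\mu(L)\}. \tag{2.1}$$

On a finite-dimensional space $Y_n$, every Lebesgue density proportional to $e^{-\Phi}$ with $\Phi$ convex gives a convex prior. So does $(1+\Phi)^{-\beta}$ with $\Phi\ge0$ convex and $\beta>\dim Y_n$ [7]. The value $\Phi=\infty$ is allowed. This covers every convex discretization of TV, its higher-order and nonlocal versions, $\ell^1$ penalties in any frame, and convex constraints. It also covers heavy-tailed laws such as the multivariate Cauchy distribution.

Write $\vee$ and $\wedge$ for pointwise maximum and minimum, and apply them to sets elementwise.

**Definition 2.3 (Submodular prior)** *A prior $\mu$ on $L^1_{\rm loc}(\Omega)$ is submodular if, for all compact sets $K,L$,*

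$$\mu(K)\mu(L)\le\mu(K\vee L)\,\mu(K\wedge L). \tag{2.2}$$

The name refers to the energy. Let $u$ be constant on each of finitely many pixels. Let its values have density proportional to $e^{-\Phi}$ with respect to any product of $\sigma$-finite measures, where

$$\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v).$$

Then (2.2) holds by the four functions theorem [2, 17]. An example is

$$\Phi(u)=\sum_{i,j}\phi_{ij}(u_i-u_j)+\sum_i V_i(u_i)$$

with convex $\phi_{ij}$ and arbitrary $V_i$. This includes ferromagnetic Ising priors and anisotropic TV priors with any set of gray levels.

By inner regularity, (2.1) and (2.2) extend to measurable $K,L$ if each combined set is replaced by a measurable set containing it. We use this without comment. In particular, continuous linear images of convex measures are convex.

## 3. Discretization invariance

Discretization invariance in [20] asks that the discrete priors converge and be linear images of their limit. We only need convergence.

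**Lemma 3.1** *(i) Let $u_n,u$ be random distributions such that $\langle u_n,\varphi\rangle\to\langle u,\varphi\rangle$ in law for each test function $\varphi$. If every $u_n$ has a convex law, so does $u$.*

*(ii) If $u_n\to u$ in law in $L^1_{\rm loc}$ and every $u_n$ has a submodular law, so does $u$.*

Part (i) is essentially contained in [6]. We include the short argument.

**Proof.** Denote the laws by $\mu_n$ and $\mu$. For (ii), use the metric $\sum_k2^{-k}\min\{1,\|u-v\|_{L^1(\Omega_k)}\}$, where the $\Omega_k$ are compact and exhaust $\Omega$. Open neighborhoods satisfy $K^\eta\vee L^\eta\subset(K\vee L)^{2\eta}$, and likewise for $\wedge$. Apply (2.2) for $\mu_n$ to $K^\eta$ and $L^\eta$. The portmanteau theorem gives

$$\mu(K)\mu(L)\le\mu\big(\overline{(K\vee L)^{2\eta}}\big)\,\mu\big(\overline{(K\wedge L)^{2\eta}}\big),$$

and we let $\eta\to0$.

For (i), choose test functions $\varphi_1,\varphi_2,\dots$ that separate distributions, and put $p_ku=(\langle u,\varphi_j\rangle)_{j\le k}$. By the Cramér–Wold theorem, $p_ku_n\to p_ku$ in law. The same neighborhood argument in $\mathbb R^k$ shows that the law of $p_ku$ is convex. With $C=\theta K+(1-\theta)L$ this gives

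$$\mu(p_k^{-1}p_kC)\ge\min\{\mu(K),\mu(L)\}.$$

Since $C$ is compact, the sets $p_k^{-1}p_kC$ decrease to $C$. **Q.E.D.**

The posterior for (1.1) has a bounded, strictly positive density with respect to the prior. Every almost sure statement below therefore holds for the posterior, for every value of $m$.

**Remark 3.1** We look for edges in the samples because the CM estimate cannot distinguish homogeneous priors with edges from those without. Let $\mu$ be any homogeneous prior on $L^1_{\rm loc}$ with $\mathbb E\int_{[0,1]^d}|u|<\infty$. For every $x$,

$$\mathbb E|u(x;s)-u(x;s')|=\mathbb E\|u(\cdot\,;s)-u(\cdot\,;s')\|_{L^1([0,1]^d)}\to0\qquad\text{as }s,s'\to0.$$

As the posterior density is bounded, the local averages of the CM estimate converge uniformly. So the CM estimate is continuous even if every sample jumps.

## 4. Edges of convex priors

**Theorem 4.1** *Let $d\ge1$ and let $\mu$ be a convex prior on $\mathcal D'(\Omega)$. There is a Borel set $S\subset\Omega$, contained in countably many Lipschitz hypersurfaces, such that*

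$$\mathcal H^{d-1}(E_u\,\triangle\, S)=0\qquad\text{for $\mu$-a.e. }u. \tag{4.1}$$

*If $\mu$ is homogeneous, then $\mathcal H^{d-1}(E_u)=0$ a.s.*

For $d=1$ this says that $E_u$ a.s. equals a fixed countable set.

**Remark 4.1** By Lemma 3.1 the theorem applies to every limit of priors (1.2) with convex $\Phi_n$. It applies to each derivative of $u$ as well, so creases cannot be random either. Finally, the discrete posteriors are themselves convex. If they converge while the noise level and the energy vary with $n$, the limit has a deterministic edge set, although that set may now depend on the data.

**Proof.** The first step is a decomposition of the kind used by Del Nin [9] to prove rectifiability of jump sets. The main steps are the three that follow it.

**Uniform edges.** Consider the countably many tuples $\kappa=(e,a,b,Q)$ of the following form. The vector $e$ lies in a fixed countable dense subset of the unit sphere, and $a<b$ are rational. The closed ball $Q$ has rational center and rational diameter $r$, with $\operatorname{dist}(Q,\mathbb R^d\setminus\Omega)>201r$. Put $\delta=(b-a)/10$.

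Let $Z_\kappa(u)$ be the set of $x\in Q$ such that, whenever $0<s\le r$ and $|y-x|\le200s$,

$$\begin{aligned}|u(y;s)-b|&\le\delta&&\text{if }(y-x)\cdot e\ge2s,\\ |u(y;s)-a|&\le\delta&&\text{if }(y-x)\cdot e\le-2s.\end{aligned} \tag{4.2}$$

This condition is Borel in $(u,x)$.

Every edge point $x$ belongs to some $Z_\kappa(u)$. Indeed, let $\nu$ be its normal and choose $|e-\nu|\le1/200$. Each ball $B(y,s)$ in (4.2) then lies on one side of the hyperplane $x+\nu^\perp$. It remains to take $a,b$ close to the two values of the step and $r$ small.

Let $x,x'\in Z_\kappa(u)$ with $(x'-x)\cdot e=4s>0$. If $|x'-x|\le400s$, the average at their midpoint at scale $s$ is within $\delta$ of both $a$ and $b$, which is impossible. Thus

$$|(x'-x)\cdot e|\le|x'-x|/100\qquad\text{for }x,x'\in Z_\kappa(u). \tag{4.3}$$

So $Z_\kappa(u)$ lies in a Lipschitz graph over $e^\perp$.

**Half steps.** Fix $\kappa$ and a line parallel to $e$. Identify the line with $\mathbb R$ through the coordinate $t=y\cdot e$, and let $T$ be its intersection with $Q$. By (4.3), $Z_\kappa(u)\cap T$ has at most one point. Call this point $X(u)$ when it exists, and put

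$$\lambda(I)=\mu\{u:X(u)\text{ exists and lies in }I\}.$$

We will show that the finite measure $\lambda$ is purely atomic.

A *pair* $p$ consists of two dyadic intervals, both meeting $T$, of the form

$$I_p=[z-h,z),\qquad I_p'=[z+h,z+2h)\ \text{ or }\ [z+2h,z+3h),$$

where $h\in2^{\mathbb Z}$ and $z\in h\mathbb Z$. Then $z\in T$ and $h\le r$. Any points $t<t'$ of $T$ satisfy $t\in I_p$ and $t'\in I'_p$ for some pair with $h<t'-t$. To find it, take the largest $h$ at which their dyadic intervals are neither equal nor adjacent.

Suppose $X(u)\in I_p$ and $X(v)\in I_p'$, and let $w=(u+v)/2$. In the gap between the intervals, (4.2) shows that $u$ is near $b$ and $v$ is near $a$. More precisely,

$$\Big|w(t;h/16)-\frac{a+b}2\Big|\le\delta\qquad\text{for }z+\frac h8\le t\le z+\frac{7h}8. \tag{4.4}$$

Both $X(u)$ and $X(v)$ are within $3h$ of $z$. So for $h\le s\le r$ and $5s\le|t-z|\le197s$, (4.2) also gives

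$$|w(t;s)-b|\le\delta\ \text{ if }t>z,\qquad |w(t;s)-a|\le\delta\ \text{ if }t<z. \tag{4.5}$$

Let $D_p$ be the closed set of all distributions $w$ satisfying (4.4) and (4.5). Convexity yields

$$\mu(D_p)\ge\min\{\lambda(I_p),\lambda(I'_p)\}. \tag{4.6}$$

**Bounded overlap.** Suppose $w\in D_p\cap D_{p'}$, where the pairs have parameters $(z,h)$ and $(z',h')$ with $h'\le h$.

First, $|z-z'|<10h$. Otherwise $s=|z-z'|/10$ lies in $[h,r]$. At the midpoint $t$ of $z$ and $z'$, the two instances of (4.5) would put $w(t;s)$ within $\delta$ of both $a$ and $b$.

Second, $h'>h/16$. Otherwise $s=h/16$ lies in $[h',r]$. The interval in (4.4) for $p$ is $[z+2s,z+14s]$, and one of its endpoints $t$ satisfies $6s\le|t-z'|\le174s$. By (4.5) for $p'$, the number $w(t;s)$ is within $\delta$ of $a$ or $b$. By (4.4) it is within $\delta$ of $(a+b)/2$. This contradicts $(b-a)/2=5\delta$.

Hence the pairs with $w\in D_p$ have at most four different scales. Each scale allows at most ten values of $z$, and each of these allows two pairs. So every $w$ lies in at most $80$ of the sets $D_p$, and (4.6) gives

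$$\sum_p\min\{\lambda(I_p),\lambda(I'_p)\}\le80. \tag{4.7}$$

The sum runs over all positions and all scales.

**Atomicity.** From each pair select an interval of smaller $\lambda$-measure, breaking ties arbitrarily. Let $T_k$ be the set of points of $T$ that lie in no selected interval of length less than $1/k$. By (4.7) and the Borel–Cantelli lemma, $\lambda$ is carried by $\bigcup_kT_k$.

Two distinct points of $T_k$ are separated by a pair, and one of them lies in its selected interval. That pair must have $h\ge1/k$, so the points are more than $1/k$ apart. Thus each $T_k$ is finite, and $\lambda$ is purely atomic.

**From lines to hypersurfaces.** Let $u_0,u_1,\dots$ be independent samples of $\mu$. If $X(u_0)$ exists, it is a.s. an atom of $\lambda$. Almost surely every atom occurs among $X(u_1),X(u_2),\dots$. Therefore the set

$$Z_\kappa(u_0)\setminus\bigcup_{i\ge1}Z_\kappa(u_i)$$

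a.s. misses any given line parallel to $e$. By Fubini's theorem its projection to $e^\perp$ is a.s. negligible. By (4.3), so is the set itself.

Using Fubini's theorem again, we can fix a realization of $(u_i)_{i\ge1}$ such that

$$S_0=\bigcup_\kappa\bigcup_{i\ge1}Z_\kappa(u_i)\qquad\text{satisfies}\qquad\mathcal H^{d-1}(E_u\setminus S_0)=0\ \text{ for a.e. }u. \tag{4.8}$$

**A zero–one law at each point.** We use Borell's theorem that, under a convex Radon probability measure on a locally convex space, every linear subspace has inner measure $0$ or $1$ [6].

Fix $x$ with $\mu\{x\in E_u\}>0$. For a set $N=-N$ of unit vectors, let $V_N$ be the linear space of those $u$ whose blow-up at $x$ exists and lies in the span of $1$ and $\{1_{P_\nu}:\nu\in N\}$. The gradients of steps with nonparallel normals are carried by different hyperplanes. Hence $V_N\cap V_{N'}=V_\emptyset$ when $N$ and $N'$ are disjoint. The Borel subspace $V_\emptyset$ is disjoint from $\{x\in E_u\}$, so it has measure zero.

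Suppose the normal at $x$ fell with positive probability in each of two disjoint symmetric Borel sets $N,N'$. Then $V_N$ and $V_{N'}$ would have inner measure one, and so would $V_\emptyset$. Thus, on the event $\{x\in E_u\}$, the normal is a.s. $\pm\nu$ for a single $\nu$. The space $V_{\{\pm\nu\}}$ then has inner measure one. Each of its elements outside $V_\emptyset$ has an edge at $x$. Hence $\mu\{x\in E_u\}=1$.

Put $S=\{x\in S_0:\mu\{x\in E_u\}=1\}$. Since $\mathcal H^{d-1}$ is $\sigma$-finite on $S_0$, Fubini's theorem and (4.8) give (4.1).

**The homogeneous case.** Here (4.1) implies $\mathcal H^{d-1}(S\cap(S+z))=\mathcal H^{d-1}(S)$ for every $z\in\mathbb R^d$. Since $|S|=0$, Fubini's theorem gives $\int\mathcal H^{d-1}(S\cap(S+z))\,dz=0$. So $S$ is negligible. **Q.E.D.**

## 5. Edges of submodular priors

A *quarter turn* is a rotation through $\pi/2$ in a coordinate plane.

**Theorem 5.1** *Let $d\ge2$, let $\mu$ be a submodular prior on $L^1_{\rm loc}(\Omega)$, and let $t\in\mathbb R$. There is a deterministic Borel field of unit vectors $\omega_t$ such that a.s.*

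$$\nu_u(x)=\pm\,\omega_t(x)\qquad\text{for $\mathcal H^{d-1}$-a.e. $x\in J_u$ with }u^-(x)<t<u^+(x).$$

*If $\mu$ is homogeneous, $\omega_t$ can be taken constant in $x$. If it is also invariant under all quarter turns, then $\mathcal H^{d-1}(J_u)=0$ a.s.*

The next theorem involves no limit. Write $e_1,\dots,e_d$ for the coordinate vectors. A function on $(\mathbb Z/n\mathbb Z)^d$ is a pixel image on the unit torus, with total variation

$$\mathrm{TV}(u)=n^{1-d}\sum_x\sum_{i=1}^d|u(x+e_i)-u(x)|.$$

**Theorem 5.2** *Let $d\ge2$. Let $u$ be a random function on $(\mathbb Z/n\mathbb Z)^d$ whose law is submodular and invariant under translations and under the quarter turn in the first two coordinates. Then for all integers $k\ge0$,*

$$\mathbb E|u(2^ke_1)-u(0)|\le3\,(17/9)^k\,\mathbb E|u(e_1)-u(0)|. \tag{5.1}$$

*Consequently*

$$\mathbb E\,\mathrm{TV}(u)\ge\tfrac13\,n^{0.08}\,\Gamma,\qquad\text{where }\ \Gamma=\max_{2^k\le n}\mathbb E|u(2^ke_1)-u(0)| \tag{5.2}$$

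*is the contrast of the prior.*

The proofs are given in sections 5.1 and 5.2. We first record a consequence for the Potts energy $\sum w_{ij}1_{\{u_i\ne u_j\}}$, which is not submodular when there are three or more gray levels.

**Corollary 5.3** *Let $d\ge2$ and fix a set of $q\ge2$ gray levels, with counting measure. Let $u$ be a limit in law, in $L^1_{\rm loc}(\mathbb R^d)$, of Potts priors with arbitrary pixels and weights $w_{ij}\ge0$. If the law of $u$ is homogeneous and invariant under all quarter turns, then $\mathcal H^{d-1}(J_u)=0$ a.s.*

**Proof.** We first check that the indicator of one gray level $c$ has a submodular law. This is a known type of correlation property; compare [13].

Let $Z(w)=\sum_\sigma\exp(\sum w_{ij}1_{\{\sigma_i=\sigma_j\}})$, summed over colorings of all pixels with $q-1$ colors. Let $w^B$ keep only the weights of pairs inside the pixel set $B$. The probability that $c$ is taken exactly on $B$ is proportional to

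$$(q-1)^{-\#B}\,\exp\Big(\sum w^B_{ij}\Big)\,Z(w^{B^c}). \tag{5.3}$$

On $w\ge0$ the function $\log Z$ is nondecreasing. Its second derivatives are covariances of the indicators $1_{\{\sigma_i=\sigma_j\}}$, and these are nonnegative by Ginibre's inequality [12]. Moreover $w^{B\cap B'}=w^B\wedge w^{B'}$ and $w^{B\cup B'}\ge w^B\vee w^{B'}$. Hence the negative logarithm of (5.3) is submodular in $B$.

By Lemma 3.1, the limit $1_{\{u=c\}}$ has a submodular law. It inherits the symmetries of $u$, so its jump set is negligible by Theorem 5.1. Every jump point of $u$ is a jump point of one of these $q$ indicators. **Q.E.D.**

### 5.1. Directions of jumps

Say that a set $F$ is *$\eta$-close to a cone $W$ at $(x,\rho)$* if

$$|(F\,\triangle\,(x+W))\cap B(x,\rho)|\le\eta\rho^d.$$

Fix nonparallel unit vectors $\nu_1,\nu_2$, and put $P_i=P_{\nu_i}$. For $W=P_i$, let $\Pi_W$ be the orthogonal projection onto $\nu_i^\perp$. For the two corners $W=P_1\cap P_2$ and $W=P_1\cup P_2$, let it be the projection onto $\nu_1^\perp\cap\nu_2^\perp$.

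**Lemma 5.4** *There is $\eta>0$ with the following property for each of these four cones. If $x\ne x'$ and $F$ is $\eta$-close to $W$ at both $(x,3|x-x'|)$ and $(x',3|x-x'|)$, then*

$$|\Pi_W(x-x')|\ge|x-x'|/2.$$

**Proof.** The function $v\mapsto|(W\triangle(W+v))\cap B(0,2)|$ is continuous. We claim that it is positive on the compact set $\{|v|=1,\ |\Pi_Wv|\le1/2\}$.

By taking complements we may assume that $W$ is a half-space or an intersection of two. One of its inner normals $\nu$ has $v\cdot\nu\neq0$. If $v\cdot\nu>0$, then $W\cap B(0,v\cdot\nu)$ is disjoint from $W+v$. If $v\cdot\nu<0$, then $(W+v)\cap B(v,|v\cdot\nu|)$ is disjoint from $W$. This proves the claim.

Let $c_0>0$ be a lower bound for all four cones, and put $\ell=|x-x'|$. The hypothesis gives

$$|((x+W)\triangle(x'+W))\cap B(x,2\ell)|\le2\eta(3\ell)^d.$$

Any $\eta<c_0/(2\cdot3^d)$ therefore works. **Q.E.D.**

**Proof.** (Theorem 5.1) Write $F_u=\{u>t\}$, so that $F_{u\vee v}=F_u\cup F_v$ and $F_{u\wedge v}=F_u\cap F_v$. Take $\nu_1,\nu_2,\eta$ as above and put $\delta=2^{-d-2}\eta$.

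Let $\Omega_r=\{x:\operatorname{dist}(x,\mathbb R^d\setminus\Omega)>r\}$. Let $Z_i^r(u)$ be the set of $x\in\Omega_r$ such that $F_u$ is $\delta$-close to $P_i$ at $(x,\rho)$ for all $\rho\le r$. This is a relatively closed set depending measurably on $u$. Define the measures

$$\Lambda_i^r(G)=\mathbb E\,\mathcal H^{d-1}(Z_i^r(u)\cap G),\qquad i=1,2.$$

We first show that $\Lambda_1^r$ and $\Lambda_2^r$ are mutually singular.

**Crossing edges produce corners.** Fix a closed ball $Q\subset\Omega_r$ of diameter at most $r/10$. Consider the cubes $C$ of a grid of small side $h$ that meet $Q$, and denote their centers by $x_C$. Constants $c$ below do not depend on $h$, $C$ or $u$.

By Lemma 5.4, the projection of $Z^r_i(u)\cap Q$ to $\nu_i^\perp$ has a $2$-Lipschitz inverse. Let $U_i(C)$ be the event that $Z_i^r(u)$ meets $C\cap Q$. Then

$$\Lambda_i^r(C\cap Q)\le c\,h^{d-1}\mu(U_i(C)). \tag{5.4}$$

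Let $M\ge\sqrt d$, $u\in U_i(C)$ and $Mh\le\rho\le r/2$. Compare $B(x_C,\rho)$ with the ball of radius $2\rho$ around a point of $Z_i^r(u)\cap C$. This gives

$$|(F_u\triangle(x_C+P_i))\cap B(x_C,\rho)|\le\delta(2\rho)^d+c\,h\rho^{d-1}\le\eta\rho^d/2,$$

once $M$ is fixed large enough.

Let $D_\cap(C)$ be the event that $F_u$ is $\eta$-close to $P_1\cap P_2$ at $(x_C,\rho)$ for all $\rho\in[Mh,r/2]$. Define $D_\cup(C)$ in the same way with $P_1\cup P_2$. The last estimate shows that $U_1(C)\wedge U_2(C)\subset D_\cap(C)$ and $U_1(C)\vee U_2(C)\subset D_\cup(C)$. By (2.2),

$$\min_i\mu(U_i(C))\le\mu(D_\cap(C))+\mu(D_\cup(C)). \tag{5.5}$$

**An image has few corners.** Fix $u$ and consider the centers $x_C$ for which $u\in D_\cap(C)$. For small $h$, their mutual distances are at most $r/6$. By Lemma 5.4, two such centers at distance at least $Mh$ have projections to $\nu_1^\perp\cap\nu_2^\perp$ at distance at least $Mh/2$.

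These projections lie in a bounded part of a space of dimension $d-2$. Cover that part by $ch^{2-d}$ sets of diameter less than $Mh/2$. Each set receives a bounded number of centers. So $u$ belongs to at most $ch^{2-d}$ of the events $D_\cap(C)$, and the same holds for $D_\cup(C)$. Summing (5.4) and (5.5) gives

$$\sum_C\min_i\Lambda_i^r(C\cap Q)\le c\,h^{d-1}h^{2-d}=ch.$$

The left side bounds the mass on $Q$ of any measure dominated by both $\Lambda_1^r$ and $\Lambda_2^r$. Letting $h\to0$ and varying $Q$ proves mutual singularity. Both measures increase as $r$ decreases. Hence the measures $\Lambda_i=\sum_k\Lambda_i^{1/k}$, $i=1,2$, are also mutually singular.

**The direction field.** Let $\Theta$ be the measure $\mu(du)\,\mathcal H^{d-1}(dx)$ on the pairs $(u,x)$ with $x\in J_u$ and $u^-(x)<t<u^+(x)$. At such a point the rescaled indicators of $F_u$ converge in $L^1_{\rm loc}$ to that of $P_{\nu_u(x)}$. Let

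$$N_i=\{\nu:|(P_\nu\triangle P_i)\cap B(0,1)|<\delta\},$$

an open neighborhood of $\nu_i$. If $\nu_u(x)\in N_i$, then $x\in Z_i^r(u)$ for all small $r$. Neighborhoods of this kind cover the sphere, and the $\Lambda^r_i$ are locally finite on $\Omega_r$. So $\Theta$ is $\sigma$-finite.

Assume $\Theta\ne0$, since otherwise there is nothing to prove. Choose an equivalent probability measure, and write the law of $(x,\nu_u(x))$ under it as $\Theta_0(dx)\,p_x(d\nu)$. The measure $p_x(N_i)\Theta_0(dx)$ is absolutely continuous with respect to $\Lambda_i$. Therefore

$$p_x(N_1)\,p_x(N_2)=0\qquad\text{for $\Theta_0$-a.e. }x.$$

As $\nu_1,\nu_2$ vary, countably many sets $N_1\times N_2$ cover all nonparallel pairs of unit vectors. Hence $p_x$ is a.e. carried by a set $\{\pm\omega_t(x)\}$. A Borel choice of $\omega_t$ can be read off the rank-one matrix $\int\nu\nu^T p_x(d\nu)$.

**Symmetric priors.** If $\mu$ is homogeneous, each $\Lambda_i^r$ is a multiple of Lebesgue measure. Singularity then forces $\Lambda_1=0$ or $\Lambda_2=0$. So the law of the normal does not charge both $N_1$ and $N_2$, and the same covering argument makes $\omega_t$ constant.

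If $\mu$ is also invariant under quarter turns and $\Theta\neq0$, every quarter turn must preserve $\{\pm\omega_t\}$. No unit vector has this property when $d\ge2$. Thus $\Theta=0$ for every $t$. Since each jump crosses a rational level, $J_u$ is a.s. negligible. **Q.E.D.**

### 5.2. Growth of the total variation

**Proof.** (Theorem 5.2) Fix $t$ and put $\sigma_x=1_{\{u(x)>t\}}$. Let $R$ be the quarter turn, and let $v$ be an integer vector in its plane, so that $R^2v=-v$. For $j\in\{0,1\}$ define

$$c_j(v)=\mathbb P(\sigma_0=j,\ \sigma_v=\sigma_{Rv}=1-j),\qquad \tau_j(v)=\mathbb P(\sigma_0=j,\ \sigma_v=\sigma_{-v}=1-j).$$

Put $c=c_0+c_1$ and $\tau=\tau_0+\tau_1$. Translation invariance allows us to define

$$g(v)=\mathbb P(\sigma_0=1,\sigma_v=0)=\mathbb P(\sigma_0=0,\sigma_v=1).$$

All these functions are invariant under $R$, and $g$ is subadditive. Counting the changes of $\sigma$ along $-v,0,v$ gives

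$$g(2v)=2g(v)-\tau(v). \tag{5.6}$$

Consider the events

$$\{\sigma_0=1,\ \sigma_v=\sigma_{Rv}=0\}\qquad\text{and}\qquad\{\sigma_0=1,\ \sigma_{Rv}=\sigma_{-v}=0\}.$$

Each has probability $c_1(v)$. Take one image from each. Their minimum has $\sigma_0=1$ and $\sigma_v=\sigma_{-v}=0$, while their maximum has $\sigma_0=1$ and $\sigma_{Rv}=0$. By (2.2), $c_1(v)^2\le\tau_1(v)g(v)$. Exchanging the two values gives $c_0(v)^2\le\tau_0(v)g(v)$. Hence

$$c(v)^2\le2g(v)\tau(v). \tag{5.7}$$

Let $w=v-Rv$, so that $Rw=v+Rv$ and $g(w)\le2g(v)$. Suppose $\sigma_0\neq\sigma_v$. Either $\sigma_w$ and $\sigma_{Rw}$ both differ from $\sigma_0$, or one of them equals $\sigma_0$. In the second case, $\sigma_v$ differs from the values at $v-v$ and at one of the points $v\pm Rv$. Each choice of sign has probability $c(v)$. Therefore

$$2g(v)\le c(w)+2c(v).$$

By (5.7) and the Cauchy–Schwarz inequality,

$$4g(v)^2\le\big(2g(w)+8g(v)\big)\big(\tau(w)+\tau(v)\big)\le12\,g(v)\big(\tau(w)+\tau(v)\big).$$

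So $\tau(v)+\tau(w)\ge g(v)/3$.

Put $G(v)=g(v)+g(v-Rv)$, which lies between $g(v)$ and $3g(v)$. From (5.6),

$$G(2v)=2G(v)-\tau(v)-\tau(w)\le\tfrac{17}9\,G(v).$$

Iteration gives $g(2^ke_1)\le3(17/9)^kg(e_1)$. The integral of $2g(v)$ over all levels $t$ is $\mathbb E|u(v)-u(0)|$, so (5.1) follows.

Finally, $\mathbb E\,\mathrm{TV}(u)\ge n\,\mathbb E|u(e_1)-u(0)|$ and $17/9<2^{0.92}$. This gives (5.2). **Q.E.D.**

## 6. Examples

### 6.1. Priors with edges

The set $S$ in Theorem 4.1 can be dense. On $(0,1)$ take the Besov-type series

$$u=\sum_{j,k}2^{-j\beta}\xi_{jk}h_{jk},\qquad\beta>0,$$

where the $\xi_{jk}$ are independent standard Laplace variables and the Haar functions $h_{jk}$ have supremum one. The series a.s. converges uniformly and jumps exactly at the dyadic rationals. So does almost every posterior sample, wherever the true edges lie.

Quantization rescues the TV prior in one dimension. Take $n$ pixels per unit length, gray levels $\{0,1\}$, and the energy $(\log n)\sum|u_i-u_{i-1}|$. Changes between neighboring pixels are independent and have probability $1/(n+1)$. The limit is the telegraph process $f$, which switches value at the points of a Poisson process. Its law is submodular, and its edges are random.

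In any dimension, $u(x)=f(x_1)$ is then a homogeneous submodular prior with random parallel edges. So the last conclusion of Theorem 5.1 needs both $d\ge2$ and the rotational symmetry.

Outside the two classes, symmetric priors with random edges exist. Examples are polygonal Markov fields [5] and thresholded smooth Gaussian fields [10].

### 6.2. The mode of convergence

Lemma 3.1(ii) fails if $L^1_{\rm loc}$ convergence is weakened to convergence of distributions. Let $f_1,f_2$ be independent discretized telegraph processes. Display $f_1(x_1)$ on the white pixels of a checkerboard and $f_2(x_2)$ on the black ones. This prior is submodular. Its weak limit is $(f_1(x_1)+f_2(x_2))/2$, which has all the symmetries in Theorem 5.1 and has random edges. The discrete images, however, oscillate at the pixel scale.

### 6.3. Discussion

The loss of edges found in [20] does not depend on the limit being Gaussian. Nor does it depend on light tails: Theorem 4.1 covers convex priors with no finite mean, while the telegraph process is bounded. What matters is that a convex law which allows an edge at either of two places must also allow half an edge at both.

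Our results concern exact edges in the samples. They do not prevent a convex prior from having steep continuous transitions, or its posterior from approaching a discontinuous image as the noise vanishes. They also leave intact the edge-preserving property of MAP estimates. Apart from the Potts model, they say nothing about energies that are neither convex nor submodular, such as Cauchy differences.

For the problem posed in [20], the conclusion is that a homogeneous prior with edges cannot be a limit of priors with convex energies. In dimension $d\ge2$, a prior with jumps that is also invariant under quarter turns cannot be an $L^1_{\rm loc}$ limit of priors with submodular energies. We do not know whether a submodular prior with these symmetries can have nonconstant samples in $L^1_{\rm loc}$ at all, for instance with fractal interfaces.
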